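# A Converse to the Union Bound for Cycles of Failed Edges in an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edges of a finite graph fail independently, with arbitrary probabilities. The incidence matrix of the graph is the parity check matrix of a code with column weight 2, and erasure decoding of this code fails exactly when the failed edges contain a cycle. The probability $P_c$ of this event is at most the expected number $U$ of failed cycles. We prove a converse that holds for every graph. With absolute constants,
$$P_c\ge \min\{1,U\}/500,\qquad P_c=U-O(U^{5/4}),\qquad 1-P_c=O\big((\ln(1+U))^{-\gamma}\big),$$
where $\gamma>0$. The last bound is false for $\gamma>1/2$. In particular, a failed cycle appears with high probability whenever the expected number of failed cycles diverges. The main step is to show that the complement of a random even subgraph of a large cubic graph contains many disjoint cycles on average.

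## I. Introduction

### A. Background

Yano and Wadayama [1] studied network reliability by reading the incidence matrix $M(G)$ of a graph as a generator matrix with column weight 2. The codewords are the cut-sets, and the network fails when the failed edges contain a nonzero codeword. Their upper bound on the failure probability is a union bound over this code. For a fixed graph, Karger [2] showed that the union bound over cuts is nearly exact below a threshold that depends on the size of the graph.

As noted in [1], the same matrix also defines a low-density parity check (LDPC) code, the *cycle code* of $G$. The corresponding failure event is that the failed edges contain a cycle. This event also has a network meaning. If the links carry a conserved flow and some link measurements are lost, the missing values can be recovered exactly when the affected links contain no cycle.

We ask whether the union bound for this event can be misleading. Can a graph have many failed cycles in expectation and yet, with substantial probability, none at all? For general linear codes the analogous gap is familiar as the gap between cutoff rate and capacity.

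Earlier work locates the appearance of cycles in terms of degrees. Decreusefond and Zémor [3] and Alon and Bachmat [4] treated regular graphs. Nelson [5] proved that, for fixed $\mu>2$ and $\delta>0$, a large simple graph of average degree at least $\mu$ has a failed cycle with high probability when edges fail with probability $1/(\mu-1)+\delta$. Related thresholds for noisy channels appear in [6], [7]. The theorem of Park and Pham [8] applies to every increasing event, but it optimizes over all covers of the event and loses a logarithmic factor in the edge probability.

### B. Main contributions

Let $P_c$ be the probability that a cycle fails, and let $U$ be the expected number of failed cycles. Theorems 1 and 2 give absolute constants $C_1,C_2,\gamma>0$ such that, for every finite graph with independent edge failures and $U>0$,
$$\max\Big\{\frac{\min\{1,U\}}{500},\ \ U-C_1U^{5/4},\ \ 1-\frac{C_2}{(\ln(1+U))^{\gamma}}\Big\}\ \le\ P_c\ \le\ U. \tag{1}$$
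No assumption is made on degrees, girth or expansion, and the edge probabilities may differ. To our knowledge, these converses are new.

There are two further consequences. On a countable graph, infinitely many cycles fail almost surely if and only if their expected number is infinite. Also, the fraction of edge sets of a cubic graph that are forests tends to zero with the number of vertices. This answers Problem 1.3 of Borbényi, Csikvári and Luo [9] in the negative.

The first two bounds in (1) rest on the cycle count of Aldred and Thomassen [10]. The third is the main result. Its proof uses the coupling of Grimmett and Janson [11] to replace arbitrary edge probabilities by a uniform codeword of an unweighted cubic graph. The complement of such a codeword behaves locally like a critical branching process, and we show that it still contains many cycles on average.

## II. Preliminaries

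### A. Failure model

Let $G$ be a simple graph with $k$ vertices and $n$ edges. Each edge $e$ fails independently with probability $\epsilon_e\in[0,1]$, and $T$ denotes the set of failed edges. We identify edge sets with subgraphs and write $\epsilon^A=\prod_{e\in A}\epsilon_e$. The indicator function is denoted by $\mathbb I[\cdot]$.

**Definition 1.** The *cycle failure probability* and its *union bound* are
$$P_c={\sf P}[T\text{ contains a cycle}],\qquad U=\sum_{C}\epsilon^C,$$
where the sum is over the cycles of $G$.

### B. Cycle code

A *codeword* is an edge set in which every degree is even, that is, a vector in the kernel of $M(G)$ over $\mathbb F_2$. An edge set $A$ contains $2^{r(A)}$ codewords, where $r(A)$ is its cycle rank. We use three further counts:

- $X(A)$ is the number of cycles in $A$.
- $\nu(A)$ is the largest number of edge-disjoint cycles in $A$.
- $\iota(A)$ is the number of *isolated* cycles in $A$, meaning cycles that share no edge with another cycle in $A$.

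### C. Weight enumerator

Define
$$Z=\sum_{F\text{ codeword}}\epsilon^F={\sf E}[2^{r(T)}].$$
Suppose that $G$ is connected and all $\epsilon_e$ equal $\epsilon$. The MacWilliams identity then expresses $Z$ through the cut-set weight distribution $B_v(G)$ of [1]:
$$Z=2^{1-k}\sum_{v=0}^nB_v(G)(1-\epsilon)^v(1+\epsilon)^{n-v}.$$

**Lemma 1.** We have $1+U\le Z\le e^U$.

*Proof.* The empty set and the cycles are codewords. Every codeword is an edge-disjoint union of cycles, so $Z\le\prod_C(1+\epsilon^C)$. ∎

### D. Known results

We use the following facts.

1. Under a product measure, increasing events are positively correlated, and so are decreasing events (Harris [12]).
2. Under a product measure, the probability that increasing events occur disjointly is at most the product of their probabilities (van den Berg and Kesten [13]).
3. A connected graph of cycle rank $r$ has at most $\frac{15}{16}2^r$ cycles [10]. Joining components by bridges extends this to all graphs.
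4. A graph of average degree at least $\mu\ge2$ with no cycle of length at most $2h$ has at least $(\mu-1)^h$ vertices (Alon, Hoory and Linial [14]).

## III. Average number of cycles avoided by a codeword

In this section, $K$ is a loopless cubic multigraph with $N$ vertices, and $F$ is a uniformly random codeword of $K$. We assume throughout that $N$ exceeds a sufficiently large absolute constant. All asymptotic estimates are uniform in $K$. Set
$$h=\Big\lfloor\frac{\log_2N}{4}\Big\rfloor,\quad \sigma=\Big\lfloor\frac{\log_2N}{1000}\Big\rfloor,\quad s=2^\sigma,\quad \ell=\lfloor s^{1/4}\rfloor,\quad t=7\sigma .$$
Thus $s\le N^{1/1000}$, $2^t=s^7$, $t\le h$ and $2^{-h}\le2N^{-1/4}$.

A cycle is *short* if its length is at most $2h$. For a vertex set $Y$, let $\partial Y$ be the set of edges with exactly one end in $Y$. All walks are non-backtracking, and paths have no repeated vertices. The *weight* of a walk or cycle of length $m$ is $2^{-m}$. The walks of a given positive length from a given vertex have total weight $3/2$.

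### A. Weight of cycles

Two distinct walks with the same ends contain a cycle in their union. If they lie in a subgraph without short cycles, their lengths therefore sum to more than $2h$.

**Lemma 2.** Suppose that $K[Y]$ has no short cycle. For $u,v\in Y$ and $1\le j\le\min\{m,h\}$, the walks of length $m$ from $u$ to $v$ in $K[Y]$ have total weight at most $3\cdot2^{-j}$.

*Proof.* There are at most $3\cdot2^{m-j}$ choices for the first $m-j$ steps. By the preceding observation, these determine the last $j$ steps. ∎

Let $y(Y)$ be the total weight of the cycles of length at most $\ell$ in $K[Y]$.

**Lemma 3.** Suppose that $Y\ne\emptyset$, that $K[Y]$ has no short cycle, and that $|\partial Y|\le N^{-1/20}|Y|$. Then $y(Y)\ge10^{-5}\ln N$.

*Proof.* We may assume $y(Y)\le\ln N$. Fix an integer $m$ with $2\log_2N\le m\le\ell/2$.

The walks of length $m$ starting in $Y$ have weight $\frac32|Y|$. Those that leave $Y$ have weight at most $m|\partial Y|/2=o(|Y|)$. A walk in $K[Y]$ that repeats a vertex contains a closed subwalk of length greater than $2h$. By Lemma 2, such walks have weight $O(m^22^{-h}|Y|)=o(|Y|)$. Hence the weights $p(u,v)$ of the paths of length $m$ from $u$ to $v$ in $K[Y]$ satisfy $\sum_{u,v}p(u,v)\ge|Y|$. By the Cauchy–Schwarz inequality,
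$$\sum_{u,v\in Y}p(u,v)^2\ge1. \tag{2}$$

The sum in (2) is the weight of ordered pairs of paths with common ends. Identical pairs contribute at most $\frac32N2^{-m}=o(1)$. From any other pair, remove the longest common initial and final segments, of lengths $i$ and $j$. What remains is a *core*: two paths of length $m-i-j$ with common ends, different first edges and different last edges. Given the core, the removed segments contribute a factor of at most $2^{i+j}4^{-i-j}=2^{-i-j}$.

Consider a core whose paths meet internally. Let $x$ be the first vertex of the second path, after its start, that lies on the first path. The two parts ending at $x$ form a cycle of length at most $\ell$. Each cycle arises in at most $2\ell^2$ ways. The two parts starting at $x$ are distinct paths with common ends, so the longer has length greater than $h$. Summing over the shorter part gives a factor $O(\ell)$. By Lemma 2, summing over the longer part gives a factor $O(\ell2^{-h})$. These cores therefore have total weight $O(\ell^42^{-h}y(Y))=o(1)$.

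Every other core is a cycle, and a cycle of length $2a$ arises from $4a$ cores. Let $y_a$ be the weight of the cycles of length $2a$ in $K[Y]$, with $y_a=0$ for $a\le0$. From (2),
$$\sum_{i,j\ge0}2^{-i-j}y_{m-i-j}\ge\frac{1-o(1)}{4m}.$$
Summing over $m$ gives $4y(Y)\ge(\frac14-o(1))\ln\ell$. Since $\ln\ell\sim(\ln N)/4000$, the claim follows. ∎

### B. A well-connected subgraph

The edges of $F$ are dependent across cuts. To control this dependence, we use a minimality argument in the style of Mader [15].

**Lemma 4.** At least one of the following holds.

(a) $K$ has at least $N^{2/3}$ vertex-disjoint short cycles.

(b) There is a nonempty vertex set $W$ such that $K[W]$ has no short cycle, $|\partial W|\le N^{-1/6}|W|$, and every partition of $W$ into two parts of size at least $128s$ has more than $3s$ crossing edges.

*Proof.* Suppose that (a) fails. Delete the vertices of a maximal family of vertex-disjoint short cycles. The remaining set $W_0$ spans no short cycle, has at least $N/2$ vertices, and satisfies $|\partial W_0|\le6hN^{2/3}\le N^{-1/4}|W_0|$. Choose an inclusion-minimal $W\subseteq W_0$ with
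$$|W|\ge128s,\qquad|\partial W|\le N^{-1/4}|W|+6s. \tag{3}$$
The average degree of $K[W]$ is at least $2.9$. By [14], $|W|\ge1.9^h\ge N^{1/5}$, so (3) gives $|\partial W|\le N^{-1/6}|W|$.

Let $W_1,W_2$ be a partition of $W$ into parts of size at least $128s$, with $b$ crossing edges. Both parts violate the second inequality in (3). Thus
$$|\partial W|+2b=|\partial W_1|+|\partial W_2|>N^{-1/4}|W|+12s,$$
and $b>3s$. ∎

Assume (b) for the next two lemmas. For $v\in W$, let $\beta(v)$ be the weight of the walks from $v$ of length at most $2s$ whose last vertex is their only vertex outside $W$. Call $v$ *good* if $\beta(v)\le s^{-3}$.

An *ear* of a cycle $C$ is a path with two distinct ends on $C$ that has no other vertex and no edge in $C$. Call $C$ *clean* if it has no ear of length at most $2t$.

**Lemma 5.** The clean cycles of length at most $\ell$ whose vertices are all good have total weight at least $5\cdot10^{-6}\ln N$.

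*Proof.* Reversing walks gives $\sum_{v\in W}\beta(v)\le s|\partial W|$. Hence at most $s^4|\partial W|$ vertices of $W$ are not good. These include every vertex of $W$ with a neighbor outside $W$.

Let $V_0$ be the set of good vertices. Let $V_{i+1}$ consist of the vertices whose ball of radius $t$ in $K$ lies in $V_i$. Then
$$|W\setminus V_6|\le3\cdot2^{6t}s^4|\partial W|\le N^{-1/10}|W|.$$
Since $|\partial V_6|\le3|W\setminus V_6|$, Lemma 3 applies to $V_6$, and
$$2\ell N\ge y(V_0)\ge\dots\ge y(V_6)\ge10^{-5}\ln N. \tag{4}$$

Let $C$ be a cycle counted by $y(V_{i+1})$ that has an ear $R$ of length at most $2t$. The ends of $R$ divide $C$ into two arcs. The shorter arc and $R$ form a cycle $C'$ in $K[V_i]$ of length at most $\ell/2+2t\le\ell$. The longer arc has length greater than $h$. Given $C'$, there are at most $\ell^2$ choices for $R$. By Lemma 2, the total weight of such cycles $C$ is at most
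$$2^{2t}\,\ell^2\cdot3\ell2^{-h}\,y(V_i)\le N^{-1/5}y(V_i).$$
If this bound exceeded $y(V_{i+1})/2$ for every $i\le5$, then $y(V_6)\le64N^{-6/5}y(V_0)=o(1)$, contrary to (4). So for some $i$, clean cycles carry at least half of $y(V_{i+1})$. ∎

### C. Isolated cycles

**Lemma 6.** If $C$ is one of the cycles in Lemma 5, then
$${\sf P}[C\text{ is an isolated cycle of }K\setminus F]\ge2^{-|C|-1}.$$

*Proof.* We generate a random candidate $S$ for the component of $K\setminus F$ containing $C$.

At each vertex of $C$, attach the infinite tree of walks that leave $C$ by the third edge at that vertex. A root has one child, and every other node has two. Map each node to the last vertex of its walk. Toss an independent fair coin at each node other than the roots. Let $S$ consist of $C$, the children of the roots, and recursively the children of every node of $S$ that shows heads.

Put $d=\sigma+8$. Let $S^+$ consist of $S$ and all nodes at most $d$ generations below a node of $S$. A node of depth $m$ lies in $S^+$ with probability at most $2^{d+1-m}$. Call $S$ *admissible* if it has at most $s$ nodes and $S^+$ maps injectively into $W$.

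*Step 1: $S$ is admissible with probability $1-o(1)$.*

A critical binary Galton–Watson tree has more than $x$ nodes with probability $O(x^{-1/2})$. So $S$ has more than $s$ nodes with probability $O(\ell\sqrt{\ell/s})=o(1)$. Otherwise $S^+$ has depth at most $2s$, and we need only consider nodes of such depth.

The probability that one of these nodes lies in $S^+$ and maps outside $W$ is at most $2^{d+1}\sum_{v\in C}\beta(v)=o(1)$.

Now consider distinct nodes $x,x'$ with the same image, both of whose walks stay in $W$. If they are in the same tree, let $a$ and $a'$ be their distances from their last common ancestor $w$. If they are in different trees, let $a$ and $a'$ be their depths, and let $w$ be the root above $x$. Label the nodes so that $a\ge a'$.

We claim that $a>t$. In the first case this follows from $a+a'>2h$. In the second case, suppose $a\le t$. Since $C$ is clean and $K[W]$ has no short cycle, both walks are paths that do not return to $C$. They meet, so their union contains an ear of length at most $2t$. This is a contradiction.

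Given $x'\in S^+$, the probability of $x\in S^+$ is at most $2^{d+1-a}$. Indeed, the first $a-d-1$ nodes after $w$ on the way to $x$ must show heads, and none of them is an ancestor of $x'$. For fixed $x'$ there are $O(s)$ choices of $w$ and at most $2s$ choices of $a$. For each choice, Lemma 2 bounds the weight of the possible walks from $w$ to $x$ by $3\cdot2^{-t}$. The expected number of nodes $x'\in S^+$ of depth at most $2s$ is at most $\ell(1+2s2^d)=O(s^3)$. Hence a collision has probability
$$O(s^3\cdot s^2\cdot2^d\cdot2^{-t})=O(1/s).$$

*Step 2: an admissible $S$ is a component of $K\setminus F$ with probability at least $2^{-|S|}$.*

Here $|S|$ is the number of vertices, and we identify $S$ with its image. It is an induced, connected, unicyclic subgraph with degrees 1 and 3. It therefore has $|S|$ edges and $|S|/2$ leaves, and exactly $|S|$ edges leave it.

Each outside neighbor of $S$ has at least $2^{d-1}=128s$ descendants in $S^+\setminus S$. Its component in $K[W]-S$ thus has at least $128s$ vertices. Such a component sends at most $3s$ edges to the rest of $W$. By Lemma 4(b), all outside neighbors of $S$ lie in the same component.

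Assign 0 to the edges of $S$ and 1 to the edges leaving $S$. This pattern satisfies the parity checks at the vertices of $S$. The outer ends of the leaving edges are even in number, so they can be paired by paths in $K-S$. Adding these paths modulo 2 extends the pattern to a codeword.

The $|S|$ parity checks at $S$ are linearly independent, because $S$ is connected and some edge leaves it. The restriction of $F$ to the $2|S|$ edges meeting $S$ is therefore uniform on a space of dimension at most $|S|$. This space contains our pattern, which proves Step 2.

Finally, the coins produce a given finite $S$ with probability $2^{-(|S|-|C|)}$. The events in Step 2 are disjoint for different $S$, and each makes $C$ isolated. Their total probability is at least $2^{-|C|}(1-o(1))$. ∎

We now remove the assumption that the graph is cubic.

**Lemma 7.** There is an absolute constant $r_0$ with the following property. Let $H$ have maximum degree at most 3 and cycle rank $r\ge r_0$, and let $F$ be a uniformly random codeword of $H$. Then
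$${\sf E}[\nu(H\setminus F)]\ge r^{1/7}\qquad\text{or}\qquad{\sf E}[\iota(H\setminus F)]\ge10^{-6}\ln r .$$

*Proof.* Delete the bridges of $H$, which lie in no codeword. Each nontrivial component is now a cycle or a subdivision of a loopless cubic multigraph. A component that is a cycle is avoided by $F$ with probability $1/2$. If there are at least $r/2$ of these, the first inequality holds.

Otherwise, suppress the vertices of degree 2 in the other components. This gives a cubic multigraph $K$ of cycle rank at least $r/2$, and hence with $N\ge r/2$ vertices. Suppression preserves codewords, cycles and the sharing of edges between cycles.

A uniform codeword of $K$ vanishes on any $j$ given edges with probability at least $2^{-j}$. In case (a) of Lemma 4, we obtain
$${\sf E}[\nu(H\setminus F)]\ge N^{2/3}2^{-2h}\ge N^{1/6}\ge r^{1/7}.$$
In case (b), Lemmas 5 and 6 give the second inequality. ∎

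## IV. Probability of acyclic failure patterns

We return to the failure model of Section II and write $Q=1-P_c$.

### A. Upper bounds from cycle counts

The proof of the second inequality below follows the argument of Boppana and Spencer [16].

**Lemma 8.** If $Q>0$, then ${\sf E}[\nu(T)]\le1/Q$ and ${\sf E}[\iota(T)]\le\ln(1/Q)$.

*Proof.* By [13], ${\sf P}[\nu(T)\ge m]\le(1-Q)^m$. Summing over $m\ge1$ gives the first inequality.

For the second, fix an order on the cycles of $G$. For a cycle $C$, let $B_C$ be the event that $T$ contains no earlier cycle. Let $I_C$ be the event that $C$ is isolated in $T\cup C$. Both events are decreasing. On their intersection, $T\cup C$ contains no earlier cycle. Harris's inequality gives
$${\sf P}[C\subseteq T,\ B_C]\ge\epsilon^C\,{\sf P}[I_C\cap B_C]\ge\epsilon^C\,{\sf P}[I_C]\,{\sf P}[B_C].$$
Consequently,
$$Q=\prod_C\big(1-{\sf P}[C\subseteq T\mid B_C]\big)\le\exp\Big(-\sum_C\epsilon^C\,{\sf P}[I_C]\Big)=e^{-{\sf E}[\iota(T)]}.$$
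∎

### B. Adding an independent codeword

Let $F$ be a random codeword of $G$, independent of $T$, with ${\sf P}[F=f]=\epsilon^f/Z$. Put $H=T\cup F$. The first assertion of the next lemma is the coupling of [11].

**Lemma 9.** We have ${\sf P}[H=A]=2^{r(A)}{\sf P}[T=A]/Z$, and given $H$, the codeword $F$ is uniform among the codewords in $H$. Moreover, if $Q>0$, then
$${\sf E}[\nu(H\setminus F)]\le1/Q,\qquad{\sf E}[\iota(H\setminus F)]\le\ln(1/Q). \tag{5}$$

*Proof.* For a codeword $f\subseteq A$,
$${\sf P}[F=f,\ H=A]=\frac{\epsilon^f}{Z}\,\epsilon^{A\setminus f}\prod_{e\notin A}(1-\epsilon_e)=\frac{{\sf P}[T=A]}{Z}.$$
This does not depend on $f$, which proves the first assertion.

Now condition on $F=f$ instead. Then $H\setminus F=T\setminus f$ is an independent failure pattern on $G\setminus f$. It is acyclic with probability at least $Q$. Apply Lemma 8 to it and average over $f$. ∎

## V. Bounds on the cycle failure probability

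### A. Small union bound

**Theorem 1.** There is an absolute constant $C_1$ such that, for every finite graph with independent edge failures,
$$P_c\ge\frac{\min\{1,U\}}{500}\qquad\text{and}\qquad U-C_1U^{5/4}\le P_c\le U.$$

*Proof.* The upper bound is the union bound. Write $X=X(T)$ and $r=r(T)$. Let $D=2^r-1-X$ be the number of nonzero codewords in $T$ that are not cycles. By Lemma 1,
$${\sf E}[D]\le e^U-1-U. \tag{6}$$

The bound $X\le\frac{15}{16}2^r$ of [10] gives $X\le15(\mathbb I[X\ge1]+D)$. Taking expectations,
$$P_c\ge U/15-(e^U-1-U).$$
For $U\le u_0=\ln(16/15)$, the right side is at least $U/30$. If $U>u_0$, multiply all $\epsilon_e$ by a common factor that reduces $U$ to $u_0$. This does not increase $P_c$, so $P_c\ge u_0/30>1/500$. This proves the first inequality.

For the second, we may assume $0<U\le1$. Then (6) gives ${\sf E}[D]\le U^2$. If $r\ge5$, then $D\ge2^r/16-1\ge X/32$. Hence
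$$\sum_C\epsilon^C\,{\sf P}[r(T\cup C)\ge5]={\sf E}\big[X\,\mathbb I[r\ge5]\big]\le32U^2. \tag{7}$$
Since $X\le15$ when $r\le4$, it follows that
$$U-P_c\le14\,{\sf P}[r\ge2]+32U^2. \tag{8}$$

Call an ear $R$ *light* if $\epsilon^R\le\sqrt U$. Let $a_C$ be the probability that $T$ contains a light ear of $C$. Suppose $r\ge2$. Then either $T$ has two edge-disjoint cycles, so that $D\ge1$, or it has three internally disjoint paths with common ends. In the latter case, the two most probable paths form a cycle $C$ with $\epsilon^C\le U$, and the third is a light ear of $C$. Thus
$${\sf P}[r\ge2]\le U^2+\sum_C\epsilon^Ca_C. \tag{9}$$

We claim that
$$a_C\ge2^{10}\sqrt U\quad\text{implies}\quad{\sf P}[r(T\cup C)\ge5]\ge(a_C/32)^4. \tag{10}$$
Order the light ears of $C$, and let $\mu(R)$ be the probability that $R$ is the first one contained in $T$. Then $\mu(R)\le\sqrt U$ and $\sum_R\mu(R)=a_C$.

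Label the edges outside $C$ by independent uniform vectors in $\mathbb F_2^4$, and label each ear by the sum over its edges. The labels of distinct ears are uniform and pairwise independent. So the $\mu$-mass of the ears with a given label has mean $a_C/16$ and variance at most $a_C\sqrt U/16$. By Chebyshev's inequality, this mass is below $a_C/32$ with probability at most $1/16$. We can therefore fix a labeling in which each of the four unit vectors has mass at least $a_C/32$.

By Harris's inequality, $T$ contains ears with all four labels with probability at least $(a_C/32)^4$. Complete each such ear to a cycle by an arc of $C$. These four cycles and $C$ are linearly independent, which proves (10).

Equations (7) and (10) give $\sum_C\epsilon^Ca_C^4=O(U^2)$. By Hölder's inequality,
$$\sum_C\epsilon^Ca_C\le U^{3/4}\Big(\sum_C\epsilon^Ca_C^4\Big)^{1/4}=O(U^{5/4}).$$
Substitution in (9) and (8) completes the proof. ∎

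### B. Large union bound

**Theorem 2.** There are absolute constants $C_2,\gamma>0$ such that, for every finite graph with independent edge failures and $U>0$,
$$1-P_c\le\frac{C_2}{(\ln Z)^{\gamma}}\le\frac{C_2}{(\ln(1+U))^{\gamma}}.$$
One may take $\gamma=10^{-7}$.

*Proof.* The second inequality follows from Lemma 1. For the first, we may assume $Q>0$.

Replace each vertex of degree $j>3$ by a path on $j$ new vertices, and attach one old edge to each of them. Let the new edges fail with probability 1. Contracting a forest preserves cycle rank, so the distribution of $r(T)$ is unchanged. Hence $Q$ and $Z$ are unchanged, and we may assume that $G$ has maximum degree at most 3.

Put $\rho=\log_2Z-1$. By increasing $C_2$, we may assume $\rho\ge\max\{r_0,\ln Z\}$. Let $H$ and $F$ be as in Lemma 9. Then
$${\sf P}[r(H)<\rho]\le2^\rho/Z=1/2.$$
Given $H$, the codeword $F$ is uniform, so Lemma 7 applies whenever $r(H)\ge\rho$. One of its two alternatives must therefore occur with probability at least $1/4$. It follows that
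$${\sf E}[\nu(H\setminus F)]\ge\tfrac14\rho^{1/7}\qquad\text{or}\qquad{\sf E}[\iota(H\setminus F)]\ge\tfrac14\cdot10^{-6}\ln\rho.$$
In either case, (5) gives $Q\le4\rho^{-\gamma}$ with $\gamma=10^{-7}$. ∎

**Corollary 1.** Along any sequence of finite graphs with independent edge failures, $P_c\to0$ if and only if $U\to0$. If $U\to\infty$, then $P_c\to1$. The converse of the last statement holds if all edge probabilities are at most a fixed $\epsilon_0<1$.

*Proof.* Only the converse remains to be shown. Harris's inequality gives $Q\ge\prod_C(1-\epsilon^C)\ge e^{-U/(1-\epsilon_0)}$. ∎

**Corollary 2.** Let the edges of a countable graph fail independently. If $\sum_C\epsilon^C<\infty$, then almost surely only finitely many cycles fail. Otherwise, almost surely infinitely many edge-disjoint cycles fail.

*Proof.* The first statement is the Borel–Cantelli lemma. For the second, exhaust the graph by finite subgraphs, along which $Z\to\infty$. Deleting a fixed finite edge set $A$ divides $Z={\sf E}[2^{r(T)}]$ by at most $2^{|A|}$. By Theorem 2, $T\setminus A$ almost surely contains a cycle. This holds simultaneously for all finite $A$. ∎

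## VI. Evaluation on examples

**Three parallel paths.** Join two vertices by three internally disjoint paths, each of which fails entirely with probability $x$. Then $U=3x^2$ and $P_c=3x^2-2x^3$. The exponent $5/4$ in Theorem 1 therefore cannot be replaced by any number greater than $3/2$.

**Complete graphs.** Let $G$ be the complete graph on $k$ vertices, with $\epsilon=(1+k^{-1/3})/k$. The cycles of length $m=\lfloor k^{2/3}\rfloor$ alone give
$$\ln U\ge\ln\frac{k(k-1)\cdots(k-m+1)\,\epsilon^m}{2m}=\frac{k^{1/3}}2-O(\ln k).$$
At this edge probability, the random graph is acyclic with probability $\Theta(k^{-1/6})$. This is derived by Martin and Yeo [17] from Britikov's enumeration of forests [18]. Hence $1-P_c=\Omega((\ln U)^{-1/2})$. A power of the logarithm is thus the correct form of the bound in Theorem 2, and $\gamma$ cannot exceed $1/2$.

**Cubic graphs.** Let $G$ be a cubic graph on $k$ vertices, with $\epsilon=1/2$. Then $Q$ is the fraction of edge sets that are forests. Problem 1.3 of [9] asks whether the supremum of this fraction over cubic graphs is 1. The value $\epsilon=1/2$ is the boundary case not covered by [5].

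For large $k$, case (a) of Lemma 4 gives $U\ge k^{1/6}$. Case (b), together with Lemma 3, gives $U\ge10^{-5}\ln k$. By Theorem 2, $Q\to0$ uniformly as $k\to\infty$. There are finitely many cubic graphs of each order, and each has $Q<1$. The supremum is therefore less than 1.

## VII. Conclusion

For parity check matrices of column weight 2, the union bound, truncated at 1, gives the erasure failure probability within an absolute constant factor. It is asymptotically exact when it is small, and its divergence forces failure with high probability. For connected graphs with a common edge probability bounded away from 1, Lemma 1, Corollary 1 and the MacWilliams identity show that the cut-set weight distribution of [1] decides whether $P_c$ tends to 0 and whether it tends to 1.

We have not determined the two optimal exponents. The best error exponent in Theorem 1 lies between $5/4$ and $3/2$, and the best $\gamma$ in Theorem 2 lies between $10^{-7}$ and $1/2$. It would be interesting to know whether the first two examples of Section VI are extremal.

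## References

[1] A. Yano and T. Wadayama, "Probabilistic analysis of the network reliability problem on a random graph ensemble," arXiv:1105.5903.

[2] D. R. Karger, "A phase transition and a quadratic time unbiased estimator for network reliability," *Proc. 52nd STOC*, pp. 485–495, 2020.

[3] L. Decreusefond and G. Zémor, "On the error-correcting capabilities of cycle codes of graphs," *Combin. Probab. Comput.*, vol. 6, 1997.

[4] N. Alon and E. Bachmat, "Regular graphs whose subgraphs tend to be acyclic," *Random Structures Algorithms*, vol. 29, 2006.

[5] P. Nelson, "On the probability that a random subgraph contains a circuit," arXiv:1502.05009.

[6] P. Nelson and S. H. M. van Zwam, "The maximum-likelihood decoding threshold for graphic codes," arXiv:1504.05225.

[7] A. Apte et al., "Cycle codes and decoded quantum interferometry," arXiv:2609.40036.

[8] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture," *J. Amer. Math. Soc.*, vol. 37, 2024.

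[9] M. Borbényi, P. Csikvári and H. Luo, "On the number of forests and connected spanning subgraphs," arXiv:2005.12752.

[10] R. E. L. Aldred and C. Thomassen, "On the maximum number of cycles in a planar graph," *J. Graph Theory*, vol. 57, 2008.

[11] G. Grimmett and S. Janson, "Random even graphs," *Electron. J. Combin.*, vol. 16, R46, 2009.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, vol. 22, 1985.

[14] N. Alon, S. Hoory and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[15] W. Mader, "Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte," *Abh. Math. Sem. Univ. Hamburg*, vol. 37, 1972.

[16] R. Boppana and J. Spencer, "A useful elementary correlation inequality," *J. Combin. Theory Ser. A*, vol. 50, 1989.

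[17] J. B. Martin and D. Yeo, "Critical random forests," *ALEA Lat. Am. J. Probab. Math. Stat.*, vol. 15, 2018.

[18] V. E. Britikov, "Asymptotic number of forests from unrooted trees," *Math. Notes*, vol. 43, 1988.
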